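\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\supp}{\operatorname{supp}}

\title{The critical H\"older exponent for identifying a smooth\\ product-form parameter in nonlocal steady diffusion problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how regular the admissible parameters must be for one observed state to identify the parameter of a nonlocal steady diffusion problem. The kernel is a truncated radial fractional kernel of order $2s$, and the parameter has the form $m(x)m(y)$ with $m$ known outside the domain. The source is positive, and the domain, the data, and the true parameter are smooth. Let $\beta_s=0$ for $s\le3/4$ and $\beta_s=(2\sqrt s-\sqrt3)^2$ for $s>3/4$. We prove that, if $\beta>\beta_s$, no other positive $m\in C^\beta$ produces the same state. In every dimension $n\ge2$ this exponent is sharp: if $0<\beta<\beta_s$, then, on a suitable ball and with linear volume data, an affine $m$ shares its state with uncountably many parameters in $C^\beta$. Consequently, Galerkin approximations of the least squares problem over bounded, uniformly positive subsets of $C^\beta$ converge to the true parameter above the critical exponent and can fail to do so below it.
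\end{abstract}

\section{Introduction}
Nonlocal diffusion operators describe jump processes, anomalous transport, and peridynamic materials \cite{acta,dglz}. Their kernels are rarely known in advance, and the survey \cite{acta} counts kernel identification among the most important open problems of nonlocal modeling. For a bounded domain $\Omega\subset\R^n$, a kernel $\gamma$, and a positive symmetric parameter $\vartheta$, let
\[
\mathcal Lu(x):=2\int_{\R^n}\big(u(y)-u(x)\big)\,\vartheta(x,y)\,\gamma(x-y)\,dy .
\]
We consider the volume-constrained problem
\begin{equation}\label{state}
-\mathcal Lu=f\quad\text{in }\Omega,\qquad u=g\quad\text{in }\Omega_{\mathcal I},
\end{equation}
where $\Omega_{\mathcal I}$ is the layer of exterior points that interact with $\Omega$.

D'Elia and Gunzburger \cite{dg} proposed to estimate $\vartheta$ by matching the solution of \eqref{state} to one observed state. They prove that minimizers exist in a set of Lipschitz parameters, and their one-dimensional computations recover much rougher parameters. This raises the question studied here: how far can the admissible set be enlarged before the state ceases to determine the parameter? Some structure has to be imposed, because a general two-point function is never determined by one state (see Section \ref{sec:par}). The computations in \cite{dg} use a function of $(x+y)/2$. We use the form
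\begin{equation}\label{product}
\vartheta(x,y)=m(x)\,m(y),
\end{equation}
which is that of the fractional conductivity equation with conductivity $m^2$.

For \eqref{product}, earlier work concerns the exterior Dirichlet-to-Neumann map \cite{covi,crz}; for the untruncated kernel, this map determines even a bounded measurable conductivity \cite{uz}. Identification from one interior state has mainly been studied for the local equation; see \cite{ale,kl,bcdpw}. There, the difference of two coefficients solves a linear transport equation. When the state is smooth, that equation can be integrated along characteristics, and H\"older regularity of the coefficients plays no role.

The main contribution of this work is to show that the nonlocal problem has a regularity threshold even when the state is smooth, and to compute it. For truncated radial fractional kernels of order $2s$, it is
\begin{equation}\label{betas}
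\beta_s:=\begin{cases}0,&0<s\le 3/4,\\ \big(2\sqrt s-\sqrt3\big)^2,&3/4<s<1.\end{cases}
\end{equation}
Suppose that $\partial\Omega$, $f$, $g$, and the true parameter $m^\dagger$ are smooth and that $f>0$. Theorem \ref{thm:unique} states that, for $\beta>\beta_s$, the state determines $m^\dagger$ among all positive $m\in C^\beta$ that equal $m^\dagger$ outside $\Omega$. Theorem \ref{thm:non} states that this is false if $n\ge2$ and $0<\beta<\beta_s$. In the counterexamples $m^\dagger$, $f$, and $u$ are affine and $\Omega$ is a ball. The ball is arbitrary if the kernel is truncated smoothly, and has diameter less than the interaction radius if it is truncated sharply.

For $\beta>2s-1$, uniqueness follows from a short antisymmetry argument, a nonlocal relative of the quadratic identities of \cite{kl,bcdpw}. Below this exponent the equation contains a product of a function and a distribution that has no classical meaning. The gap is large: as $s\to1$, $2s-1\to1$, whereas $\beta_s\to7-4\sqrt3\approx0.072$. To reach $\beta_s$ we show that $m$ has additional regularity along the gradient flow of $u$, using the commutator identity of Constantin, E, and Titi \cite{cet} and Young's estimate for Stieltjes integrals \cite{young}. The counterexamples are obtained by convex integration, in the tradition of \cite{nash,dls}. That an odd Fourier multiplier produces a useful low-frequency term one order below the leading one is known from the surface quasi-geostrophic equation \cite{bsv,ckl}. The repeated correction of amplitudes within one step goes back to K\"all\'en \cite{kallen}. The two theorems together resemble the Onsager theorem for the Euler equations \cite{cet,isett}.

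Section \ref{sec:prelim} describes the state equation. In Section \ref{sec:unique} we prove identifiability for $\beta>\beta_s$, and in Section \ref{sec:non} we construct the counterexamples. Section \ref{sec:fd} gives the consequences for finite dimensional approximations, and Section \ref{sec:concl} lists questions that remain open.

\section{Nonlocal volume-constrained problems}\label{sec:prelim}
In this section we state our assumptions and rewrite \eqref{state} as an equation for $m$.

\subsection{Notation}
The domain $\Omega$ is bounded and Lipschitz. Parameters and states are defined on $\R^n$, although only their values on $\Omega\cup\Omega_{\mathcal I}$ matter. We write $\|\cdot\|$ for the supremum norm and $C^\beta$, $0<\beta<1$, for the space of bounded H\"older functions on $\R^n$. Smooth data are understood to have bounded derivatives of all orders. The notation $A\lesssim B$ means $A\le CB$. The space $V_c$ consists of the functions in $H^s(\R^n)$ that vanish outside $\Omega$; it contains $C_c^\infty(\Omega)$ as a dense subspace.

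\subsection{The kernel}
We assume that
\[
\gamma(z)=\frac{\sigma(|z|)}{|z|^{n+2s}},\qquad 0<s<1,
\]
where $\sigma$ is nonincreasing, equals $1$ near $0$, and vanishes beyond the interaction radius $\varepsilon$. We set
\[
\nu:=2-2s .
\]
Let $s>1/2$. For a smooth, nonnegative, compactly supported $\sigma$ that equals $1$ near $0$, define
\[
\Gamma(z):=2\int_{|z|}^\infty\sigma(t)\,t^{1-n-2s}\,dt,\qquad\text{so that}\quad\nabla\Gamma(z)=-2z\gamma(z).
\]
This function is radially nonincreasing, compactly supported, and smooth away from $0$. Near $0$ it is a positive multiple of $|z|^{\nu-n}$ plus a constant. Hence there is $c_0>0$ such that
\begin{equation}\label{symbol}
\widehat\Gamma(\xi)-c_0|\xi|^{-\nu}\ \text{ and all its derivatives decay rapidly as }|\xi|\to\infty .
\end{equation}

\subsection{The state equation}
Let $f\in L^\infty(\Omega)$ and $g\in H^s(\R^n)$. A \emph{parameter} is a bounded measurable function $m$ with $\inf m>0$. Its state $u(m)$ is the unique $u\in g+V_c$ such that
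\begin{equation}\label{weak}
\iint m(x)m(y)\big(u(x)-u(y)\big)\big(\phi(x)-\phi(y)\big)\gamma(x-y)\,dy\,dx=\int_\Omega f\phi\qquad\forall\,\phi\in V_c;
\end{equation}
see \cite{dglz}. We call a state \emph{regular} if $u\in C^s$ and, in addition, $u\in C^2(\Omega)$ when $s>1/2$, or $\nabla u$ is locally H\"older continuous in $\Omega$ when $s\le1/2$.

\begin{lemma}\label{lem:reg}
If $\partial\Omega$, $f$, $g$, and $m$ are smooth, then $u(m)$ is regular.
\end{lemma}
\begin{proof}
Let $A$ be the operator $-\mathcal L$ with $\vartheta=1$. Then $A=c(-\Delta)^s-\|k\|_{L^1}+k*$, where $c>0$ and $k=2(1-\sigma(|z|))|z|^{-n-2s}$ is bounded and belongs to $BV(\R^n)$. The Liouville transform \cite{covi} turns \eqref{weak} into $A(mu)=f/m+uAm$. Thus $w=m(u-g)\in V_c$ satisfies
\[
c(-\Delta)^sw=q_1w-k*w+q_2\quad\text{in }\Omega
\]
with smooth $q_1,q_2$. The usual $L^p$ iteration shows that $w$ is bounded, so $k*w$ is Lipschitz. We now use two results of \cite{ros}. A solution in $V_c$ with bounded right-hand side belongs to $C^s$ (Proposition 1.1 there). If $w$ and the right-hand side are in $C^r_{\rm loc}(\Omega)$, and neither $r$ nor $r+2s$ is an integer, then $w\in C^{r+2s}_{\rm loc}(\Omega)$ (Corollary 2.4 there). Iterating, $w\in C^r_{\rm loc}(\Omega)$ for all $r<1+2s$.
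\end{proof}

\subsection{The equation for the parameter}\label{sec:par}
First we explain why a restriction such as \eqref{product} is needed. Take two small balls in $\Omega$ with disjoint closures, so close that $\sigma(|x-y|)=1$ between them. Choose nonzero test functions $\psi_1,\psi_2$, one in each ball, that are orthogonal to $1$ and $u$. Adding a small multiple of
\[
\big(\psi_1(x)\psi_2(y)+\psi_2(x)\psi_1(y)\big)/\gamma(x-y)
\]
to $\vartheta$ does not change $\mathcal Lu$. In particular, error estimates for the parameter, such as the one in \cite[Section 4]{dg}, require an identifiability hypothesis.

Now fix a regular state $u$. For bounded $a$, $\phi\in C_c^\infty(\Omega)$, and $x\in\Omega$, set
\begin{align*}
B(a;\phi)&:=\iint a(x)a(y)\big(u(x)-u(y)\big)\big(\phi(x)-\phi(y)\big)\gamma(x-y)\,dy\,dx,\\
Ka(x)&:=2\,{\rm p.v.}\!\int\big(u(x)-u(y)\big)a(y)\gamma(x-y)\,dy .
\end{align*}
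The first integral converges absolutely, so $B(a;\phi)$ is continuous under uniform convergence of $a$. The principal value converges locally uniformly if $s<1/2$, or if $a$ is locally H\"older continuous in $\Omega$ with an exponent greater than $2s-1$. In these cases symmetrization gives
\begin{equation}\label{green}
B(a;\phi)=\int_\Omega a\,Ka\,\phi .
\end{equation}
Thus \eqref{weak} is a weak form of $m\,Km=f$, where $K$ has an antisymmetric kernel.

\section{Identifiability above the critical exponent}\label{sec:unique}
In this section we show that, for $\beta>\beta_s$, the equation $mKm=f$ may be divided by $m$, and we deduce uniqueness. Until Theorem \ref{thm:unique} we assume that $s>1/2$, that $\beta_s<\beta<s-1/2$, and that $m\in C^\beta$ is a parameter with regular state $u$. Note that $\nu+2\beta<1$.

\subsection{Increments along the gradient flow}
Fix $\chi\in C_c^\infty(\Omega)$ and put
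\[
Y:=\chi\nabla u\in C^1_c,\qquad X:=Y\cdot\nabla,\qquad I:=c_0(1-\Delta)^{-\nu/2},\qquad v:=Im .
\]
For smooth $a$ we have
\begin{equation}\label{split}
\chi Ka=-XIa+\mathcal Ra,\qquad \mathcal R\text{ bounded on }L^\infty .
\end{equation}
Indeed, replacing $u(x)-u(y)$ by $\nabla u(x)\cdot(x-y)$, and $\sigma$ by a smooth truncation, changes the kernel of $\chi K$ by at most an integrable function of $x-y$. The resulting operator is $-X\Gamma*$. By \eqref{symbol}, $\nabla(\Gamma*{}-I)$ has a smooth symbol of negative order, and hence an integrable kernel.

The letters $N,M\ge1$ denote powers of two. Let $\varphi$ be a real radial Schwartz function with $\widehat\varphi=1$ on $|\xi|\le1$ and $\widehat\varphi=0$ on $|\xi|\ge2$. Let $P_N$ be convolution with $\varphi_N=N^n\varphi(N\cdot)$, and write $m_N=P_Nm$ and $v_N=P_Nv$. Then
\begin{equation}\label{LP}
\|m_{2N}-m_N\|\lesssim N^{-\beta},\qquad\|v_{2N}-v_N\|\lesssim N^{-\nu-\beta},\qquad\|\nabla v_N\|\lesssim N^{1-\nu-\beta}.
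\end{equation}
The \emph{size} of a convolution operator with kernel $k$ is $\|k\|_{L^1}+\||y|\nabla k\|_{L^1}$; it is invariant under $L^1$-preserving dilations. The operators $P_N$, $N^{-1}\partial_jP_N$, and $N^{-\nu}I^{-1}P_N$ have bounded size (for the last one, sum its dyadic pieces). The composition of $P_N$ with a translation by $y$ has size $\lesssim1+N|y|$.

Let $U_tF$ be the composition of $F$ with the flow of $Y$ at time $t$. For $0<\tau\le1$ define
\[
|F|_\tau:=\sup_{|t|\le\tau}\|U_tF-F\|+\tau\|F\|,\qquad[F]_\tau:=\sup_{|t|\le\tau}\Big\|\int_0^tU_rF\,dr\Big\| .
\]
Clearly $[XF]_\tau\le|F|_\tau\le3\|F\|$, $[F]_\tau\le\tau\|F\|$, and $|FG|_\tau\le\|F\||G|_\tau+\|G\||F|_\tau$. Subdividing the time interval gives
\begin{equation}\label{subadd}
|F|_\tau\le\frac{2\tau}{\tau'}|F|_{\tau'},\qquad[F]_\tau\le\frac{2\tau}{\tau'}[F]_{\tau'}\qquad\text{for }\tau'\le\tau .
\end{equation}
Constants in this section do not depend on $N$, $M$, or $\tau$.

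\begin{lemma}\label{lem:calc}
Let $F,a,b$ be bounded $C^1$ functions with bounded gradients.

(i) If $T$ has size at most $1$, then $\|XTF-TXF\|\lesssim\|F\|$, $|TF|_\tau\lesssim|F|_\tau$, and $[TF]_\tau\lesssim[F]_\tau$.

(ii) If $F=P_{2N}F$, then $\|XF\|\lesssim N|F|_{1/N}$, and hence $|F|_\tau\lesssim\tau N|F|_{1/N}$.

(iii) For $|t|\le\tau$,
\[
\Big\|\int_0^tU_r(aXb)\,dr-a\,(U_tb-b)\Big\|\le\tau\sum_{r\in\{\tau/2,\,\tau/4,\dots\}}\frac{|a|_r|b|_r}{r}.
\]
\end{lemma}
\begin{proof}
The first claim in (i) follows from
\[
(XTF-TXF)(x)=\int\big(Y(x)-Y(y)\big)\cdot\nabla k(x-y)F(y)\,dy+T(F\dv Y)(x).
\]
Let $F_1=\tau^{-1}\int_0^\tau U_tF\,dt$ and $F_2=\tau^{-1}\int_0^\tau\int_0^tU_rF\,dr\,dt$. Then
\[
\|F-F_1\|+\tau\|XF_1\|+\tau\|F_1\|\le2|F|_\tau,\qquad F=F_1-XF_2,\qquad\tau\|F_1\|+\|F_2\|\le2[F]_\tau .
\]
Therefore $|TF|_\tau\le3\|T(F-F_1)\|+\tau\|XTF_1\|+\tau\|TF_1\|\lesssim|F|_\tau$. Also, $TF=TF_1-XTF_2+(XT-TX)F_2$ gives $[TF]_\tau\lesssim[F]_\tau$.

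For (ii), take $\tau=1/N$ and write $XF=XP_{2N}(F-F_1)+XP_{2N}F_1$. For (iii), the integral is the limit of the left-point Riemann--Stieltjes sums over dyadic partitions of $[0,t]$. The sums with $2^{j-1}$ and $2^j$ intervals differ by at most $2^{j-1}|a|_{2^{-j}\tau}|b|_{2^{-j}\tau}$.
\end{proof}

\subsection{Improvement of regularity}
For $\beta<\kappa\le1-\nu-\beta$ we consider the property
\[
H(\kappa):\qquad|v_N|_\tau\lesssim\tau N^\kappa+\tau^{h(\kappa)}\quad\text{for all }N,\tau,\qquad\text{where }h(\kappa):=\frac{\nu+2\beta}{\kappa+\nu+\beta}<1 .
\]
By \eqref{LP}, $H(1-\nu-\beta)$ holds. The next lemma uses the equation to lower $\kappa$.

\begin{lemma}\label{lem:step}
Assume $H(\kappa)$, let $h=h(\kappa)$, and let
\begin{equation}\label{kprime}
\max\{\kappa-\beta,\ 1+\nu-2h\}<\kappa'<\kappa .
\end{equation}
Then
\begin{equation}\label{half}
|v_N|_\tau\lesssim\tau N^{\kappa'}+\tau^h\qquad\text{for all }N,\tau .
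\end{equation}
If, moreover, $\kappa'>\beta$ and $h(\kappa')\le h+\beta/2$, then $H(\kappa')$ holds.
\end{lemma}
\begin{proof}
Put
\[
h_1=\min\{1,h+\beta/2\},\qquad\tau_N=N^{-(\kappa+\nu+\beta)}\ge N^{-1},\qquad\omega_N(\tau)=\tau N^\kappa+\min\{\tau^h,\tau N^{1-h}\}.
\]
By Lemma \ref{lem:calc}(ii), $|v_N|_\tau\lesssim\omega_N(\tau)$. We use the elementary relations
\begin{equation}\label{elem}
\tau_N^h=N^{-\nu-2\beta},\qquad\tau_N^{h-1}=N^{\kappa-\beta},\qquad N^{-\beta}\min\{\tau^h,\tau N^{1-h}\}\le N^{-\beta/2}\tau^{h_1}.
\end{equation}
The second relation and \eqref{subadd} give an extension principle: a bound of $|F|_\tau$ or $[F]_\tau$ by $\tau N^{\kappa'}+\tau^{\tilde h}$, with $\tilde h\ge h$, extends from $\tau\le\tau_N$ to all $\tau\le1$.

\smallskip\noindent\emph{Step 1: products.} Call $(a,b)$ an $N$-pair if $|a|_\tau\lesssim N^\nu\omega_N(\tau)$ and $|b|_\tau\lesssim\omega_N(\tau)$. For such a pair and $\tau\le\tau_N$, the right-hand side in Lemma \ref{lem:calc}(iii) is
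\begin{equation}\label{sew}
\lesssim\tau N^\nu\Big(\tau_NN^{2\kappa}+\big(N^{1-2h}+\tau_N^{2h-1}\big)\log2N\Big)\lesssim\tau N^{\kappa'} .
\end{equation}
Here we split the sum at $r=1/N$ and used $N^{\nu+2\kappa}\tau_N=N^{\kappa-\beta}$ and $N^\nu\tau_N^{2h-1}=N^{\kappa-3\beta}$. By \eqref{elem} and the extension principle,
\begin{equation}\label{pair}
[aXb]_\tau\lesssim\tau N^{\kappa'}+\tau^{h_1}\quad\text{for all }\tau,\quad\text{if $(a,b)$ is an $N$-pair and }\|a\|\lesssim N^{-\beta}.
\end{equation}

\smallskip\noindent\emph{Step 2: use of the equation.} Let $J_M=m_M\nabla v_M$. The kernel $G$ of $I$ is even and $|z||\nabla G(z)|$ is integrable. For vector fields $\Psi\in W^{1,1}$,
\[
\int J_M\cdot\Psi=\frac12\iint m_M(x)m_M(y)\,\nabla G(x-y)\cdot\big(\Psi(x)-\Psi(y)\big)\,dy\,dx .
\]
Thus $|\int J_M\cdot\Psi|\lesssim\|\nabla\Psi\|_{L^1}$, the $J_M$ converge to a distribution $J$, and $P_NJ_M\to P_NJ$ uniformly. The choice $\Psi(y)=\varphi_N(x-y)(Y(x)-Y(y))$ gives $\|Y\cdot P_NJ_M-P_N(Y\cdot J_M)\|\lesssim1$. By \eqref{weak}, \eqref{green}, and \eqref{split}, $Y\cdot J_M$ converges, against every smooth function, to the bounded function $m\mathcal Rm-\chi f$. Hence
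\begin{equation}\label{bounded}
\|Y\cdot P_NJ\|\lesssim1 .
\end{equation}
We now estimate the other terms in the identity
\begin{equation}\label{tele}
m_NXv_N=Y\cdot P_NJ-Y\cdot(P_NJ_{8N}-J_N)-\sum_{M\ge8N}Y\cdot P_N(J_{2M}-J_M).
\end{equation}

As in \cite{cet},
\[
Y\cdot(P_NJ_{8N}-J_N)=\frac12\iint\varphi_N(y)\varphi_N(z)\,aXb\,dy\,dz,
\]
with $a=m_{8N}(\cdot-y)-m_{8N}(\cdot-z)$ and $b=Ia$. By Lemma \ref{lem:calc}(i), \eqref{pair} applies to $(a,b)$ with constants polynomial in $N|y|$ and $N|z|$. So this term has $[\,\cdot\,]_\tau\lesssim\tau N^{\kappa'}+\tau^{h_1}$.

Let $M\ge8N$. The operator $P_N$ annihilates the products of $m_{M/4}$ with $\nabla(v_{2M}-v_M)$ and of $m_{2M}-m_M$ with $\nabla v_{M/4}$. Thus $P_N(J_{2M}-J_M)$ is the difference of the two terms $P_N(a\nabla b)$ with
\[
a=m_{2M}-m_{M/4}\quad\text{or}\quad a=m_M-m_{M/4},\qquad b=Ia .
\]
These functions have frequencies in $M/4\le|\xi|\le4M$. So $a=M^\nu k_M*b$, where $k_M$ is even and the functions $M^{-n}k_M(\cdot/M)$ are bounded in the Schwartz class. With $\tilde a=M^\nu b(\cdot-(1-t)y)$ and $\tilde b=b(\cdot+ty)$, the fundamental theorem of calculus gives
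\[
a\nabla b-b\nabla a=-\int\!\!\int_0^1k_M(y)\,(y\cdot\nabla)\big(\tilde a\,\nabla\tilde b\big)\,dt\,dy .
\]
The commutator of $Y$ with $\partial_jP_N$ is bounded on $L^\infty$, and $\|\tilde a\nabla\tilde b\|\lesssim M^{1-\nu}$. Consequently,
\begin{equation}\label{radial}
2Y\cdot P_N(a\nabla b)=XP_N(ab)-\int\!\!\int_0^1k_M(y)\,(y\cdot\nabla)P_N\big(\tilde aX\tilde b\big)\,dt\,dy+e,\qquad\|e\|\lesssim M^{-\nu}.
\end{equation}
Here $(\tilde a,\tilde b)$ is an $M$-pair with $\|\tilde a\|\lesssim M^{-\beta}$, with constants polynomial in $M|y|$. By \eqref{pair} and Lemma \ref{lem:calc}(i), the double integral has $[\,\cdot\,]_\tau\lesssim(N/M)(\tau M^{\kappa'}+\tau^{h_1})$. Also,
\[
[XP_N(ab)]_\tau\lesssim|ab|_\tau\lesssim M^{-\beta}|b|_\tau\lesssim M^{-\beta}\min\{M^{-\nu-\beta},|v_{4M}|_\tau\}.
\]
Since $0<\kappa'<1$, summation over $M$ in \eqref{tele} yields
\[
[m_NXv_N]_\tau\lesssim\tau N^{\kappa'}+\tau^{h_1}+R(\tau),\qquad R(\tau):=\sum_MM^{-\beta}\min\{M^{-\nu-\beta},|v_M|_\tau\}.
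\]

\smallskip\noindent\emph{Step 3: conclusion.} The pair $(m_N,v_N)$ is an $N$-pair, and $m_N\ge\frac12\inf m$ for large $N$. Lemma \ref{lem:calc}(iii) and \eqref{sew} give
\begin{equation}\label{closing}
|v_N|_\tau\lesssim\tau N^{\kappa'}+\tau^{h_1}+R(\tau)\qquad\text{for }\tau\le\tau_N ;
\end{equation}
for bounded $N$ this is trivial. Suppose that $|v_M|_\tau\lesssim\tau M^k+\tau^h$ for all $M,\tau$ and some $k>\beta$. Then Lemma \ref{lem:calc}(ii) and \eqref{elem} imply
\begin{equation}\label{Rbound}
R(\tau)\lesssim\sum_M\min\{M^{-\nu-2\beta},\tau M^{k-\beta}\}+\sum_MM^{-\beta/2}\tau^{h_1}\lesssim\tau^{h(k)}+\tau^{h_1}.
\end{equation}
Taking $k=\kappa$, and using \eqref{closing} and the extension principle, we obtain \eqref{half}. If $\kappa'>\beta$, then \eqref{half} allows us to take $k=\kappa'$ in \eqref{Rbound}. When $h(\kappa')\le h+\beta/2$ we have $h\le h(\kappa')\le h_1$, and the same argument gives $H(\kappa')$.
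\end{proof}

\begin{lemma}\label{lem:gain}
We have $\|Xv_N\|\lesssim N^{\beta/2}$.
\end{lemma}
\begin{proof}
With $t=\kappa+\nu+\beta\in(0,1]$, a computation gives
\[
\kappa-\big(1+\nu-2h(\kappa)\big)=\frac{4-t}{t}\Big(\beta-\frac{(1-t)(t-2\nu)}{4-t}\Big).
\]
If $s\le3/4$, then $2\nu\ge1$ and the last fraction is nonpositive. In general it equals
\[
4s+3-(4-t)-\frac{12s}{4-t}\le4s+3-2\sqrt{12s}=\big(2\sqrt s-\sqrt3\big)^2 .
\]
Thus $1+\nu-2h(\kappa)\le\kappa-(\beta-\beta_s)$. Since $h$ is uniformly continuous, there is a fixed $\delta>0$ such that, by Lemma \ref{lem:step}, $H(\kappa)$ implies $H(\kappa')$ whenever $\kappa'>\beta$ and $\kappa-\delta\le\kappa'<\kappa$. So $H(\kappa)$ holds for $\kappa$ arbitrarily close to $\beta$. For such $\kappa$ the number $h(\kappa)$ is close to $1$, and $\kappa'=\beta/2$ satisfies \eqref{kprime}. By \eqref{half} and Lemma \ref{lem:calc}(ii), $\|Xv_N\|\lesssim N^{\beta/2}+N^{1-h(\kappa)}\lesssim N^{\beta/2}$.
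\end{proof}

\subsection{Uniqueness of the parameter}
\begin{lemma}\label{lem:div}
For every $a\in C^\beta$, $\displaystyle\lim_{N\to\infty}\int(P_Na)\,\chi Km_N=\int a\chi f/m$.
\end{lemma}
\begin{proof}
Let $G_N=\chi Km_N$. By \eqref{split} and Lemma \ref{lem:gain}, $\|G_N\|\lesssim N^{\beta/2}$. For $M<N$, Lemma \ref{lem:calc}(i) shows that $P_MG_N+Xv_M$ is uniformly bounded. Hence $\|P_MG_N\|\lesssim M^{\beta/2}$ for all $M$ and $N$.

Let $\beta'=3\beta/4$. The $G_N$ have a common compact support, so cutting off $c$ and expanding it in dyadic pieces gives $|\int cG_N|\lesssim\|c\|_{C^{\beta'}}$. The functionals $c\mapsto\int c\,m_NG_N$ are therefore uniformly bounded on $C^{\beta'}$. For smooth $c$ they equal $B(m_N;\chi c)$ and converge to $\int c\chi f$. By approximation in $C^{\beta'}$, they converge to this limit for all $c\in C^\beta$. Finally, $P_Na/m_N\to a/m$ in $C^{\beta'}$.
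\end{proof}

We can now prove the first main result.

\begin{thm}\label{thm:unique}
Let $n\ge1$, $0<s<1$, and $\beta>\beta_s$, and let $f\in L^\infty(\Omega)$ be positive almost everywhere. Suppose that the parameters $m,\tilde m\in C^\beta$ agree outside $\Omega$ and have the same state $u$, and that $u$ is regular. Then $m=\tilde m$.

The state is regular whenever $\partial\Omega$, $f$, $g$, and one of the two parameters are smooth. If $s<1/2$, the parameters need not be continuous.
\end{thm}
\begin{proof}
The statement on regularity is Lemma \ref{lem:reg}. Let $b=m-\tilde m$. We claim that
\begin{equation}\label{identity}
B(b;\chi)=\int\chi b\Big(\frac fm-\frac f{\tilde m}\Big)=-\int\chi\,\frac{fb^2}{m\tilde m}\qquad\forall\,\chi\in C_c^\infty(\Omega).
\end{equation}
If $s\le1/2$, this follows from \eqref{green}, applied to $m$, $\tilde m$, and $b$. If $s>1/2$, we may decrease $\beta$ so that $\beta_s<\beta<s-1/2$. Then $B(b;\chi)=\lim\int(P_Nb)\chi KP_Nb$, and we apply Lemma \ref{lem:div} to $m$ and to $\tilde m$.

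Since $\Omega$ is Lipschitz, there are $\chi_j\in C_c^\infty(\Omega)$ with $0\le\chi_j\le1$, $\chi_j\to1$ in $\Omega$, and $\|\nabla\chi_j\|_{L^1}\le C$. Because $b=0$ outside $\Omega$ and $u\in C^s$,
\[
|B(b;\chi_j)|\lesssim\int|z|^s\gamma(z)\int_{\Omega\cap(\Omega+z)}|\chi_j(x)-\chi_j(x-z)|\,dx\,dz .
\]
The inner integral tends to zero and is at most $C|z|$, and $|z|^{1+s}\gamma(z)$ is integrable. Thus $B(b;\chi_j)\to0$, and \eqref{identity} gives $b=0$.
\end{proof}

\section{Non-identifiability below the critical exponent}\label{sec:non}
In this section $n\ge2$, $3/4<s<1$, and $0<\beta<\beta_s$. We solve $mKm=f$ for the state $u=x_1$ by adding waves of two kinds in turn. Oblique waves remove a flux error in any direction, and leave an error parallel to $e_1$. Waves oscillating in the direction $e_2$ remove an error parallel to $e_1$, and leave a much smaller error of general direction. The balance between these two steps produces the exponent $\beta_s$.

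\subsection{The setting}
Let $\Omega$ be a ball centered at the origin, and assume that
\begin{equation}\label{ball}
\sigma\text{ is smooth on a neighborhood of }[0,\operatorname{diam}\Omega].
\end{equation}
After rescaling, $\Omega$ is the unit ball. For small $\mu>0$ we take smooth $g$ and $m^\dagger$ with
\begin{equation}\label{data}
g=x_1,\quad m^\dagger=1-\mu x_1\quad\text{within distance $\varepsilon$ of }\Omega,\qquad f=c_1\mu\,m^\dagger,\qquad c_1=2\int z_1^2\gamma(z)\,dz .
\end{equation}
Let $K$ be the operator associated with $u=g$. Then $Km^\dagger=c_1\mu$, so $u(m^\dagger)=g$, and $f>0$. If $w$ is bounded, smooth in $\Omega$, and zero outside $\Omega$, then
\[
Kw=-\partial_1\Gamma*w\quad\text{in }\Omega ,
\]
where $\Gamma$ is defined with a smooth truncation that agrees with $\sigma$ on $[0,2]$.

If $m$ is bounded, smooth in $\Omega$, and equal to $m^\dagger$ outside $\Omega$, then antisymmetry gives, for $w\in C_c^\infty(\Omega)$,
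\begin{equation}\label{ell}
\int_\Omega\big((m+w)K(m+w)-mKm\big)=\ell(w):=2\int_\Omega w(y)\int_{\R^n\setminus\Omega}(y_1-x_1)\,m^\dagger(x)\gamma(x-y)\,dx\,dy .
\end{equation}
For $\mu=0$ and $y\in\Omega$ close to $e_1$, reflection in the plane $x_1=y_1$ shows that the inner integral is negative. We can thus fix $\psi\in C_c^\infty(\Omega)$ such that $\ell(\psi)\ge1$ for all small $\mu\ge0$.

Next we fix the exponents. The number $\theta_*=4-\sqrt{12s}$ lies in $(0,1)$, and $\theta_*^2/4-\nu/2=\beta_s$. Choose $0<\theta<\theta_*$ such that
\[
\beta_1:=\theta^2/4-\nu/2>\beta .
\]
Then $2\nu<\theta^2<\theta$, and $\theta^2-8\theta+4+6\nu=(4-\theta)^2-12s>0$. So we can fix $\eta\in(0,1/2)$ with
\begin{gather}
\theta(1+3\eta)\le1-\eta,\qquad(1+2\eta)\max\{\nu+\beta_1,\ \nu/\theta\}\le\theta/2,\label{par1}\\
\theta(1+3\eta)-\theta^2/4-\nu/2-1\le\nu-\theta-\eta .\label{par2}
\end{gather}
We also fix an integer $k_0\ge10/\eta$.

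Let $d(x)=1-|x|^2$. For a positive function $\varpi$ and $L\ge1$, we write $F=O(\varpi;L)$ if
\[
|\nabla^kF|\le C_k\,\varpi\,(L+1/d)^k\quad\text{in }\Omega\text{ for all }k\ge0 .
\]
We also use the norms
\[
\langle F\rangle_L:=\max_{k\le k_0}\ \sup_\Omega\,(L+1/d)^{-k}|\nabla^kF| ,
\]
which decrease as $L$ increases. Constants in this section do not depend on $\mu$, on the frequencies, or on the stage of the iteration.

The following lemma is a weighted estimate for Bogovskii's operator \cite{bog}.

\begin{lemma}\label{lem:bog}
If $\langle r\rangle_1<\infty$ and $\int_\Omega r=0$, there is a vector field $\mathcal Br$ with $\dv\mathcal Br=r$ and $\langle d^{-1}\mathcal Br\rangle_1\lesssim\langle r\rangle_1$.
\end{lemma}
\begin{proof}
Let $\zeta\in C_c^\infty(\{|x|<1/2\})$ have integral one. Set $\mathcal Br=\int_0^1F_t\,dt$, where
\[
F_t(x)=\int_\Omega r(y)\,\frac{x-y}t\,\zeta\Big(y+\frac{x-y}t\Big)\frac{dy}{t^n}=\int r(x-tz)\,z\,\zeta\big(x+(1-t)z\big)\,dz
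\]
and $r$ is extended by zero. Since $\int F_t\cdot\nabla\phi=\frac d{dt}\iint r(y)\zeta(z)\phi((1-t)y+tz)\,dy\,dz$, we have $\dv\mathcal Br=r$. Moreover, $F_t$ vanishes near $x$ if $t>2d(x)$. The first formula gives $|\nabla^kF_t|\lesssim t^{-k}\langle r\rangle_1$. For $t\le d(x)/10$ and $k\le k_0$, the second gives $|\nabla^kF_t(x)|\lesssim d(x)^{-k}\langle r\rangle_1$. Hence $|\nabla^k\mathcal Br|\lesssim d^{1-k}\langle r\rangle_1$.
\end{proof}

\subsection{Addition of waves}
Let $p(\xi)=c_0\xi_1|\xi|^{-\nu}$ and
\[
V(\xi):=\frac14\nabla p(\xi)=\frac{c_0}4|\xi|^{-\nu}\Big(e_1-\nu\frac{\xi_1\xi}{|\xi|^2}\Big).
\]
We consider a fixed finite set $\Xi$ of wave vectors and two frequencies $1\le L\le\lambda^{1-\eta/2}$, in one of two cases.

\smallskip\noindent\textbf{Case 1.} The first components of the vectors in $\Xi$ are positive and distinct. We set $\Lambda=\lambda$.

\smallskip\noindent\textbf{Case 2.} $\Xi=\{e_2\}$. We set $\Lambda=L$.

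\begin{lemma}\label{lem:wave}
Let $E\subset\{d\ge1/L\}$ be a compact set containing $\supp\psi$. Let $a_\xi=O(\varpi;L)$, $\xi\in\Xi$, be real functions supported in $E$, where $\lambda^{\nu/2}\varpi\le1$. Assume that $m=m^\dagger$ outside $\Omega$, $m=O(1;L)$, and $Km=O(\Lambda\lambda^{-\nu};L)$ on $E$. Then, for large $\lambda$, there is a number $|c|\le\lambda^{-10}$ such that
\[
w=\lambda^{\nu/2}\sum_{\xi\in\Xi}a_\xi\cos(\lambda\xi\cdot x)+c\psi
\]
satisfies
\begin{gather}
Kw=O(\varpi\lambda^{-\nu/2}\Lambda+\lambda^{-10};\lambda),\label{Kw}\\
(m+w)K(m+w)=mKm-\dv\Big(\sum_{\xi\in\Xi}F_\xi(a_\xi)+H\Big)+r .\label{wave}
\end{gather}
The constants in \eqref{Kw} do not depend on $m$, and the terms in \eqref{wave} have the following properties.

(i) $F_\xi(a)$ is a quadratic expression in $a$ and its derivatives, with coefficients depending only on $\xi$ and $\lambda$. For every weight $\varpi$ and every $a=O(\varpi;L)$ supported in $E$,
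\begin{equation}\label{flux}
F_\xi(a)=a^2V(\xi)+O(\varpi^2L^2\lambda^{-2};L).
\end{equation}

(ii) $H=O(\varpi\lambda^{-\nu/2-1}\Lambda;\lambda)$ is supported in $\bigcup\supp a_\xi$. In Case 1 it is parallel to $e_1$.

(iii) $\int_\Omega r=0$ and $\langle r\rangle_1\lesssim\lambda^{-10}$.
\end{lemma}
\begin{proof}
Call a function negligible if it is $O(\lambda^{-k_0-11};\lambda)$. First let $c=0$, and put $a_{-\xi}=a_\xi$. The symbol of $-\partial_1\Gamma*$ at $\lambda\xi+\zeta$ differs from the Taylor polynomial of degree $J-1$ of $-ip$ at $\lambda\xi$ by at most $C\lambda^{1-J}(1+|\zeta|)^J$. This follows from \eqref{symbol} for $|\zeta|\le\lambda|\xi|/2$, and by estimating both terms separately otherwise. Also, $|\widehat{a_\xi}(\zeta)|\le C_j(1+|\zeta|/L)^{-j}$ for every $j$. Therefore
\begin{gather*}
Kw=\sum_{\xi\in\pm\Xi}A_\xi e^{i\lambda\xi\cdot x}+O\big(\lambda L^n(L/\lambda)^J;\lambda\big),\\
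A_\xi=-\frac i2\sum_{|\alpha|<J}\frac{\lambda^{1-\nu/2-|\alpha|}}{\alpha!}\,\partial^\alpha p(\xi)\,(-i\partial)^\alpha a_\xi .
\end{gather*}
We fix $J$, depending only on $n$, $\eta$, and $k_0$, so that the remainder is negligible. Since $p(\pm e_2)=0$, in both cases $A_\xi=O(\varpi\lambda^{-\nu/2}\Lambda;L)$. This gives \eqref{Kw}.

We expand $mKw+wKm+wKw$. The terms without an oscillating factor are
\[
\tfrac12\lambda^{\nu/2}a_\xi(A_\xi+A_{-\xi}),\qquad\xi\in\Xi .
\]
Because $p$ is odd, only odd $|\alpha|$ contribute. The terms with $|\alpha|=1$ add up to $-\dv(a_\xi^2V(\xi))$. For odd $|\alpha|\ge3$, $a\,\partial^\alpha a$ is the divergence of a quadratic expression containing $|\alpha|-1$ derivatives, and its coefficient is a constant times $\lambda^{1-|\alpha|}$. This defines $F_\xi$ and proves (i).

Apart from negligible functions, the other terms have the form $Ae^{i\lambda\zeta\cdot x}$, where $A$ is a multiple of $mA_\xi$, $\lambda^{\nu/2}a_\xi Km$, or $\lambda^{\nu/2}a_\xi A_{\xi'}$. By the hypotheses, $A=O(\varpi\lambda^{-\nu/2}\Lambda;L)$. Moreover, $\zeta_j\ne0$, with $j=1$ in Case 1 and $j=2$ in Case 2. Up to a negligible function, such a term equals
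\[
\partial_j\Big(e^{i\lambda\zeta\cdot x}\sum_{k<J}(-1)^k(i\lambda\zeta_j)^{-k-1}\partial_j^kA\Big).
\]
This defines $H$ and proves \eqref{wave} and (ii), with a negligible $r$.

The fields $F_\xi(a_\xi)$ and $H$ have compact support, so $\int_\Omega r=\ell(w)$ by \eqref{ell}. Now add $c\psi$ with $c=-\ell(w)/\ell(\psi)$. Then $|c|\lesssim\lambda^{-k_0-11}$, the function $r$ changes by $O(\lambda^{-k_0-10};\lambda)$, and its integral becomes zero. This proves (iii).
\end{proof}

\subsection{The initial approximation}
Define
\[
N_0=\mu^{-1/\theta},\qquad N_{q+1}=N_q^{1/\theta},\qquad\delta_q=N_q^{-\theta/2},
\]
so that $\mu=\delta_0^2$ and $\delta_{q+1}^2=1/N_q$. Let $\chi:\R\to[0,1]$ be smooth, with $\chi=0$ on $(-\infty,2]$ and $\chi=1$ on $[3,\infty)$. Set
\[
\rho_0=\delta_0d^{1/2},\qquad\chi_q=\chi(\rho_0/\delta_{q+1}),\qquad\rho_{q+1}=(1-\chi_q^2)\rho_0+\chi_q^2\delta_{q+1}.
\]
Then
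\begin{equation}\label{rho}
\delta_qd^{1/2}\le\min\{\rho_0,\delta_q\}\le\rho_q\le3\delta_q,\qquad\rho_q^{\pm1}=O(\rho_q^{\pm1};1).
\end{equation}
For small $\mu$ we have $3\delta_{q+1}\le\delta_q$. So $\rho_q=\rho_0$ where $\chi_q<1$, while on $\supp\chi_q$ we have $\rho_q\ge2\delta_{q+1}$, $\rho_{q+1}\ge\delta_{q+1}$, and $d\ge4/N_q$. It follows that
\[
\rho_q-\rho_{q+1}=\phi_q^2,\qquad\phi_q:=\chi_q(\rho_q-\delta_{q+1})^{1/2}=O(\delta_q^{1/2};1).
\]
We construct functions $m_q,Z_q$ and vector fields $W_q$ such that $m_q=m^\dagger$ outside $\Omega$ and
\begin{equation}\label{approx}
m_qKm_q=f+\partial_1(\rho_qZ_q)+\dv(\rho_q^2W_q)\quad\text{in }\Omega .
\end{equation}

\begin{lemma}\label{lem:init}
For small $\mu$, \eqref{approx} with $q=0$ has a solution such that $\|m_0-m^\dagger\|_{C^\beta}\lesssim\delta_0$ and
\[
m_0=O(1;1),\qquad Km_0=O(d^{-1/2};1),\qquad Z_0=O(1;1),\qquad Z_0\gtrsim1,\qquad\langle W_0\rangle_1\lesssim1 .
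\]
\end{lemma}
\begin{proof}
Let $b=d^{1/2-\nu}$ in $\Omega$ and $b=0$ elsewhere. Since $\beta<\beta_1<1/2-\nu$, we have $b\in C^\beta$. Let $\varrho$ be the radial function $\Gamma*b$ minus its value on $\partial\Omega$. We claim that $\varrho$ is radially decreasing in $\Omega$ and that
\begin{equation}\label{varrho}
\varrho=O(d^{1/2};1),\qquad\varrho\gtrsim d^{1/2}.
\end{equation}
To estimate $\nabla^k\varrho(x)$ for $k\ge1$, split $\nabla\varrho=\Gamma*\nabla b$ with a cutoff at distance $d(x)/10$ from $x$. In the near part we differentiate $b$ and the cutoff, and obtain $Cd^{1/2-k}$. In the far part we differentiate $\Gamma$. The integral of $|\nabla b|$ over a ball of radius $R$ is $\lesssim R^{n-1/2-\nu}$, so the far part is bounded by a sum of $CR^{1/2-k}$ over dyadic $R\gtrsim d$. This proves the upper bounds. For $x=te_1$ with $0<t<1$, and $\bar y=y-2y_1e_1$, we have
\[
-\partial_1\varrho(x)=\int_{y_1>0}\big(\Gamma(x-y)-\Gamma(x-\bar y)\big)\big(-\partial_1b(y)\big)\,dy .
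\]
The integrand is nonnegative and the integral is positive. Near $\partial\Omega$, the region $|x-y|\le d(x)/10$ contributes $\gtrsim d^{-1/2}$. The claim follows.

Let $\Pi$ be the radial function with $\nabla\Pi=(1-\delta_0b)\nabla\varrho$ and $\Pi=0$ on $\partial\Omega$. It also satisfies \eqref{varrho}. Put $z=-\mu x_1+c\psi$ and $m_0=m^\dagger-\delta_0b+c\psi$. In $\Omega$ we have $m_0=1-\delta_0b+z$ and $Km_0=\delta_0\partial_1\varrho+c_1\mu+cK\psi$, and so
\[
m_0Km_0=f+\delta_0\partial_1(\Pi+z\varrho)+r,\qquad r=m_0(c_1\mu+cK\psi)-\delta_0\varrho\,\partial_1z-f .
\]
Since $\int\psi K\psi=0$, the number $\int_\Omega r$ is an affine function of $c$. Its value at $c=0$ is at most $C\mu$ in modulus. Its slope is within $C\delta_0$ of $\int_\Omega K\psi$, which is the value of $\ell(\psi)$ for $\mu=0$. Thus $\int_\Omega r=0$ for some $|c|\lesssim\mu$, and then $r=O(\mu;1)$. We take $Z_0=(\Pi+z\varrho)/d^{1/2}$ and $W_0=\mathcal Br/(\mu d)$.
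\end{proof}

\subsection{The iteration}
\begin{lemma}\label{lem:iter}
For small $\mu$, \eqref{approx} has solutions for all $q\ge0$ such that
\begin{equation}\label{ind}
\langle Z_q-Z_0\rangle_{N_q}\le\sum_{j<q}N_j^{-\eta\nu/2},\qquad\langle W_q\rangle_{N_q}\le N_q^\nu .
\end{equation}
Moreover, $m_{q+1}-m_q$ is the sum of two functions $w\in C_c^\infty(\Omega)$ that satisfy
\begin{equation}\label{incr}
w=O(\lambda^{-\beta_1};\lambda),\qquad Kw=O(\lambda^{1-\nu/\theta};\lambda),
\end{equation}
with $\lambda=N_q^{1+2\eta}$ and $\lambda=N_{q+1}$, respectively.
\end{lemma}
\begin{proof}
Lemma \ref{lem:init} starts the induction. Suppose that stage $q$ has been reached, and write $N=N_q$, $N_+=N_{q+1}$, and $E=\{d\ge1/N\}$. For small $\mu$, the set $E$ contains $\supp\psi$, successive frequencies in \eqref{incr} at least double, and $Z_q$ lies between two fixed positive constants. Summing \eqref{incr} over the earlier stages and using $\nu/\theta<1/2$, we obtain
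\begin{equation}\label{mq}
m_q=O(1;N),\qquad Km_q=O(N^{1-\nu/\theta};N)\ \text{ on }E .
\end{equation}

Fix a compactly supported mollifier whose moments of orders $1,\dots,k_0$ vanish. Let $L'\ge N$ and $L=N^\eta L'$, and let $\bar F$ be the mollification of $F$ at scale $1/L$. Since $\eta k_0\ge10$, Taylor's formula gives, on $E$,
\begin{equation}\label{moll}
\bar F=O(\sup\nolimits_\Omega|F|;L),\qquad\langle F-\bar F\rangle_L\lesssim N^{-10}\langle F\rangle_{L'} .
\end{equation}

\smallskip\noindent\emph{Step 1: oblique waves.} Take $L=N^{1+\eta}$, $\lambda=N^{1+2\eta}$, and $\varpi=N^{\nu/2}\rho_q$. By \eqref{par1}, $\lambda^{\nu/2}\varpi\le\lambda^{-\beta_1}$. Let $\bar W$ be the mollification of $W_q$, and set
\[
S=(\rho_q^2-\rho_{q+1}^2)\bar W=O(\varpi^2;L).
\]
This field is supported in $\{d\ge4/N\}$. We claim that there are a fixed set $\Xi$ as in Case 1 and amplitudes $a_\xi=O(\varpi;L)$ such that
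\begin{equation}\label{kallen}
\sum_{\xi\in\Xi}F_\xi(a_\xi)=S+Ge_1+S',\qquad G=O(\varpi^2;L),\qquad S'=O(N^{-10}\varpi^2;L),
\end{equation}
where all functions are supported in $E$.

For each $j=2,\dots,n$, take two vectors $\xi^\pm=k^\pm(e_1\mp e_j)$, using a different positive integer $k^\pm$ for every vector. Then $V(\xi^\pm)\in\R e_1\pm c^\pm e_j$ with $c^\pm>0$. Put
\[
a_{\xi^\pm}=\tilde\chi(Nd)\Big(\frac{C\varpi^2\pm S_j}{2c^\pm}\Big)^{1/2}.
\]
Here $C\varpi^2\ge2|S|$, and $\tilde\chi$ is a fixed cutoff that is supported in $(1,\infty)$ and equals $1$ on $[4,\infty)$. The components $2,\dots,n$ of $\sum a_\xi^2V(\xi)$ are those of $S$. By \eqref{flux}, \eqref{kallen} holds with a remainder $S'=O(N^{-2\eta}\varpi^2;L)$. Repeat the construction with $-S'$ in place of $S$, with $N^{-\eta}\varpi$ in place of $\varpi$, with new integers $k^\pm$, and with a cutoff that equals $1$ on the support of the preceding one. After $k_0$ rounds we have \eqref{kallen}.

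By \eqref{mq}, Lemma \ref{lem:wave} applies to $m_q$ and these amplitudes. Let $m'=m_q+w$. The function $w$ satisfies \eqref{incr}, because $\varpi\lambda^{1-\nu/2}\lesssim\lambda N^{-\theta/2}\le\lambda^{1-\nu/\theta}$ by \eqref{par1}. The field $H$ has the form $H_1e_1$. With $Z'=Z_q-(G+H_1)/\rho_q$ we obtain
\begin{equation}\label{mid}
m'Km'=f+\partial_1(\rho_qZ')+\dv(\rho_q^2W_q-S-S')+r',
\end{equation}
where $r'$ is as in Lemma \ref{lem:wave}(iii). Since $\varpi^2\le\varpi\lambda^{-\nu/2}=N^{-\eta\nu}\rho_q$,
\begin{equation}\label{Zprime}
Z'-Z_q=O(N^{-\eta\nu};N^{1+2\eta}).
\end{equation}

\smallskip\noindent\emph{Step 2: a wave in the direction $e_2$.} Now take $L=N^{1+3\eta}$, $\lambda=N_+$, and $\varpi=\delta_q^{1/2}$. Then $L\le\lambda^{1-\eta}$ and $\lambda^{\nu/2}\varpi=\lambda^{-\beta_1}$. Condition \eqref{par2} says that
\begin{equation}\label{key}
\varpi\lambda^{-\nu/2-1}L\le N_+^{\nu-\theta-\eta}.
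\end{equation}
Let $\bar Z$ be the mollification of $Z'$. By \eqref{moll} and \eqref{Zprime}, it lies between two fixed positive constants on $E$. Choose either sign in
\begin{equation}\label{sign}
a_{e_2}=\pm\,\phi_q\,(4\bar Z/c_0)^{1/2}=O(\varpi;L),\qquad\text{so that}\quad a_{e_2}^2V(e_2)=\phi_q^2\bar Ze_1 .
\end{equation}
By \eqref{mq} and Step 1, $m'=O(1;L)$, and $Km'=O(L^{1-\nu/\theta};L)$ on $E$. Since $L^{-\nu/\theta}\le\lambda^{-\nu}$, Case 2 of Lemma \ref{lem:wave} applies. Let $m_{q+1}=m'+w$. The new function $w$ satisfies \eqref{incr}, by \eqref{key} and $\theta-\nu>\theta/2>\nu/\theta$. By \eqref{wave}, \eqref{flux}, and \eqref{key},
\[
m_{q+1}Km_{q+1}=m'Km'-\partial_1(\phi_q^2\bar Z)-\dv S''+r'',\qquad S''=O(N_+^{\nu-\theta-\eta};N_+),
\]
where $S''$ is supported in $\supp\chi_q$ and $r''$ is as in Lemma \ref{lem:wave}(iii).

\smallskip\noindent\emph{Step 3: the new errors.} Combining the last identity with \eqref{mid}, we obtain \eqref{approx} at stage $q+1$ with
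\begin{align*}
Z_{q+1}&=Z'+\rho_{q+1}^{-1}\phi_q^2(Z'-\bar Z),\\
W_{q+1}&=W_q+\rho_{q+1}^{-2}\Big((\rho_q^2-\rho_{q+1}^2)(W_q-\bar W)-S'-S''+\mathcal B(r'+r'')\Big).
\end{align*}
By \eqref{rho}, $\rho_{q+1}^{-2}\le N/d$ in $\Omega$, and so $\rho_{q+1}^{-2}\le N^2$ on $E$. On $\supp\chi_q$ we have $\rho_{q+1}^{-2}\le N=N_+^\theta$. Hence \eqref{moll}, \eqref{kallen}, \eqref{Zprime}, and Lemma \ref{lem:bog} give
\[
\langle Z_{q+1}-Z_q\rangle_{N_+}\le CN^{-\eta\nu},\qquad\langle W_{q+1}\rangle_{N_+}\le N^\nu+CN^{-7}+CN_+^{\nu-\eta}.
\]

The constants do not grow with $q$. Indeed, by \eqref{moll}, the constants for the amplitudes depend only on the bound $|W_q|\le N_q^\nu$ and on the fixed upper and lower bounds for $Z'$ and $\bar Z$. By Lemma \ref{lem:wave}, the same holds for the constants in \eqref{incr}. These and Lemma \ref{lem:init} determine the constants in \eqref{mq}, and hence all the others. Thus one sufficiently small $\mu$ gives \eqref{ind} at every stage.
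\end{proof}

Finally, we pass to the limit and obtain the second main result.

\begin{thm}\label{thm:non}
Let $n\ge2$, $3/4<s<1$, and $0<\beta<(2\sqrt s-\sqrt3)^2$. Let $\Omega$ be a ball centered at the origin for which \eqref{ball} holds. For every sufficiently small $\mu>0$, with $m^\dagger$, $g$, and the positive source $f$ given by \eqref{data}, there are uncountably many parameters $m\in C^\beta$ such that
\[
m=m^\dagger\ \text{ outside }\Omega\qquad\text{and}\qquad u(m)=u(m^\dagger).
\]
Their distances from $m^\dagger$ in $C^\beta$ tend to zero uniformly as $\mu\to0$.
\end{thm}
\begin{proof}
Each function $w$ in \eqref{incr} is supported in $\{d\ge1/\lambda\}$, so $\|w\|_{C^\beta}\lesssim\lambda^{\beta-\beta_1}$. Thus $m_q$ converges in $C^\beta$ to some $m$, with $\|m-m^\dagger\|_{C^\beta}\lesssim\delta_0+N_0^{\beta-\beta_1}$. In particular, $\inf m>0$. Moreover, $|\rho_qZ_q|\lesssim\delta_q\to0$ and $|\rho_q^2W_q|\lesssim N_q^{\nu-\theta}\to0$. By \eqref{green} and \eqref{approx},
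\[
B(m;\phi)=\lim_{q\to\infty}B(m_q;\phi)=\int_\Omega f\phi\qquad\forall\,\phi\in C_c^\infty(\Omega).
\]
By density, \eqref{weak} holds with $u=g$, that is, $u(m)=u(m^\dagger)$.

Consider two sequences of signs in \eqref{sign} that first differ at stage $q$. Since $\phi_q(0)^2\ge\delta_q/2$, the two values of $m_{q+1}(0)$ differ by at least $cN_{q+1}^{-\beta_1}$, with a fixed $c>0$. All later waves together contribute at most $CN_{q+1}^{-(1+2\eta)\beta_1}$. So, for small $\mu$, different sequences of signs give different values of $m(0)$.
\end{proof}

\section{Finite dimensional approximation}\label{sec:fd}
In this section we apply the two theorems to the control formulation of \cite{dg}. Let $\partial\Omega$, $f$, $g$, and $m^\dagger$ be smooth, with $f>0$. For positive constants $c_*$ and $C_*$, the admissible set is
\[
\mathcal C=\{m\in C^\beta:\ m=m^\dagger\text{ outside }\Omega,\ \ m\ge c_*,\ \ \|m\|_{C^\beta}\le C_*\},
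\]
and we assume that $m^\dagger\in\mathcal C$. Let $V^k\subset V_c$ be finite dimensional subspaces such that the distance from each element of $V_c$ to $V^k$ tends to zero. Let $u^k(m)\in g+V^k$ be the Galerkin solution of \eqref{weak}. Let $\mathcal C^k\subset\mathcal C$ be nonempty sets, closed in the supremum norm, whose distance from $m^\dagger$ in that norm tends to zero. Given observations $\widehat u^k\to u(m^\dagger)$ in $L^2(\Omega)$, the discrete problem is
\begin{equation}\label{discrete}
\min_{m\in\mathcal C^k}\ \frac12\int_\Omega\big(u^k(m)-\widehat u^k\big)^2\,dx .
\end{equation}

\begin{thm}\label{thm:fd}
If $\beta>\beta_s$, then \eqref{discrete} has minimizers, and every sequence of minimizers converges uniformly to $m^\dagger$. No relation between the two discretizations and the noise level is required.
\end{thm}
\begin{proof}
The set $\mathcal C$ is compact in the supremum norm. Subtracting two Galerkin equations and using coercivity gives $\|u^k(m)-u^k(\tilde m)\|_{H^s}\lesssim\|m-\tilde m\|$ on $\mathcal C$, uniformly in $k$. So minimizers exist. Together with C\'ea's lemma, this estimate shows that
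\begin{equation}\label{cont}
u^k(m^k)\to u(m)\ \text{ in }H^s\qquad\text{whenever $m^k\in\mathcal C$ and $m^k\to m$ uniformly.}
\end{equation}
Comparison with approximations of $m^\dagger$ shows that the minimum values tend to zero. By \eqref{cont}, every limit point $m$ of a sequence of minimizers satisfies $u(m)=u(m^\dagger)$. Theorem \ref{thm:unique} gives $m=m^\dagger$.
\end{proof}

For $n\ge2$ and $0<\beta<\beta_s$ this conclusion can fail. Take $m\ne m^\dagger$ from Theorem \ref{thm:non}, a set $\mathcal C$ that contains both, and sets $\mathcal C^k$ that approximate both. If $m^k\in\mathcal C^k$ tends to $m$, the observations $\widehat u^k=u^k(m^k)$ converge to $u(m^\dagger)$ by \eqref{cont}. Each $m^k$ minimizes \eqref{discrete}, but the limit is not $m^\dagger$.

\section{Conclusions}\label{sec:concl}
For truncated radial fractional kernels, smooth data, and a positive source, one state identifies a smooth parameter of the form \eqref{product}, known outside $\Omega$, within $C^\beta$ whenever $\beta>\beta_s$. The admissible set can thus be much larger than the Lipschitz class: any H\"older exponent suffices for $s\le3/4$, and the exponent $0.072$ suffices for all $s$. For $s>3/4$ and $n\ge2$, some regularity is indispensable, and $(2\sqrt s-\sqrt3)^2$ cannot be lowered.

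Several questions remain open. We do not treat the endpoint $\beta=\beta_s$ for $s>3/4$, or discontinuous competitors for $1/2\le s\le3/4$. The counterexamples use linear volume data and condition \eqref{ball}; we do not know whether they exist for $g=0$. When both parameters are rough, the state need not be regular and the critical exponent may be larger. Finally, our arguments rely on the product structure, and the corresponding question for the midpoint parameters used in the computations of \cite{dg} requires different ideas.

\end{document}
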